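# THE EXACT COST OF OVERLAP IN BLOCK PROJECTION SWEEPS FOR CONSISTENT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R$ have linearly independent rows, and let $RR^T$ have condition number at most $\kappa$. We study a sweep of relaxed projections through $p\ge3$ overlapping blocks of $Rx=f$, where each equation belongs to consecutive blocks. For $\kappa\ge2$, the worst-case relative decrease of the squared error in one sweep is

$$\kappa^{-1}p^{-\beta},\qquad \beta=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1},$$

up to factors depending only on the relaxation parameter. Pseudocontracting steps have the same exponent. For arbitrary overlaps and arbitrary regulated orders, the worst-case exponent of the window length is $1-4/(\pi\sqrt\kappa)+O(1/\kappa)$ as $\kappa\to\infty$.

## §1. Introduction

We are concerned with the system

$$Rx=f,\tag{1.1}$$

where $R\in\mathbb R^{n\times m}$ has rank $n\le m$. A complex system is reduced to this form by separating real and imaginary parts. Let the sets $N_1,\dots,N_p$ cover $\{1,\dots,n\}$. Let $R_k$ have as columns the rows of $R$ indexed by $N_k$, and put

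$$\Pi_k=R_k(R_k^TR_k)^{-1}R_k^T,\qquad P_k=I-\omega\Pi_k,\qquad 0<\omega<2.\tag{1.2}$$

One sweep of the block Kaczmarz method multiplies the error by $P_p\cdots P_1$.

Building on Elsner, Koltracht and Neumann [2], Su [1] proved convergence of such iterations with overlapping blocks, chaotic orders, and paracontracting or pseudocontracting substitutes for $P_k$. That paper gives no rate for a sweep. We ask how fast the iteration is, given only $p$ and a bound $\kappa>1$ on the condition number of $RR^T$.

Without overlap, the dependence on the number of blocks is logarithmic. For single rows and fixed $\kappa$, a sweep removes a fraction of order at least $1/\log^2n$ of the squared error, and Oswald showed that the logarithm is needed [5], [6]. Block analogues are in [7], [8], and recent tight bounds for single rows are in [9].

With overlap, convergence is known in great generality [3], [4], and the triangle inequality guarantees a fraction of order $1/(\kappa p)$. The estimates of [10] involve the additive Schwarz operator, whose norm grows with the multiplicity of the overlap. The identity of [11] expresses the norm of a sweep as the value of a variational problem. To our knowledge, the worst case in terms of $\kappa$ and $p$ has not been determined.

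Define $\theta\in(0,\pi/2)$ and $\beta\in(0,1)$ by

$$\sin\theta=\frac{\kappa-1}{\kappa+1},\qquad \beta=\frac{2\theta}{\pi}=1-\frac4\pi\arctan\frac1{\sqrt\kappa}.\tag{1.3}$$

Call the blocks *consecutive* if $\{k:j\in N_k\}$ is an interval for every equation $j$. A window sliding along the list of equations is the basic example. We prove that, for $p\ge3$ consecutive blocks, the worst-case relative decrease of the squared error lies between

$$\frac{\omega(2-\omega)\sin^2\theta}{840\,\kappa p^\beta}\qquad\text{and}\qquad\frac{3072}{\omega^2\sin^2\theta\;\kappa p^\beta}.\tag{1.4}$$

Thus $\kappa p^\beta$ is the exact order in both parameters for $\kappa\ge2$. For instance, $\beta=1/3$ when $\kappa=3$. The numerical constants have not been optimized.

Section 2 proves (1.4). It also shows that, for large $\kappa$, dropping consecutiveness changes the exponent by at most $O(1/\kappa)$. Section 3 applies the results to (1.1) and to smooth strongly convex minimization.

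## §2. Block Iterations with Overlap

In this section $f=0$, $x_0$ lies in the range of $R^T$, and $\|\cdot\|$ is the 2-norm. Put $\Lambda=\sqrt\kappa$, and scale $R$ so that $A=RR^T$ has spectrum in $[\Lambda^{-1},\Lambda]$. Put $\rho=\cos\theta=2/(\Lambda+\Lambda^{-1})$. Since $1-\beta=\frac2\pi\arcsin\rho$,

$$\Lambda^{-1}\le\rho\le2\Lambda^{-1},\qquad \tfrac2\pi\rho\le1-\beta\le\rho.\tag{2.1}$$

The form

$$Q(u,v)=2\langle u,v\rangle-\rho(\|u\|^2+\|v\|^2)=\rho\langle u-\Lambda^{-1}v,\ \Lambda v-u\rangle\tag{2.2}$$

satisfies $Q(Av,v)\ge0$. This is a version of the Kantorovich inequality.

For $0<\nu\le1$, we call $x_{k-1}\mapsto x_k$ a *$\nu$-step* for $N_k$ if

$$x_k-x_{k-1}\in\operatorname{range}R_k,\qquad \|x_k\|^2\le\|x_{k-1}\|^2-\nu\|\Pi_kx_{k-1}\|^2.\tag{2.3}$$

The matrix $P_k$ gives $\nu=\omega(2-\omega)$. The pseudocontraction of [1],

$$x\mapsto x-\omega\frac{\|R_k^Tx\|^2}{\|R_kR_k^Tx\|^2}R_kR_k^Tx\qquad(x\mapsto x\ \text{ if }R_k^Tx=0),\tag{2.4}$$

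decreases $\|x\|^2$ by $\omega(2-\omega)\|R_k^Tx\|^4/\|R_kR_k^Tx\|^2$, so it gives $\nu=\omega(2-\omega)/\kappa$. The paracontractions built in [1] from P-regular splittings give a $\nu>0$ depending on the splittings.

For a sequence of $\nu$-steps, write

$$x_k=R^Tc_k,\qquad g_k=Rx_k=Ac_k,\qquad v_k=c_k-c_{k-1},\qquad u_k=g_k-g_{k-1}.$$

Put $d_k=\|\Pi_kx_{k-1}\|$ and $D=\sum_{k=1}^pd_k^2$. Then

$$\nu D\le\|x_0\|^2-\|x_p\|^2.\tag{2.5}$$

We have $\|\Pi_kx_k\|\le d_k$ and $\langle u_k,v_k\rangle=\|x_k-x_{k-1}\|^2$. Hence:

(a) $Q(g_l-g_k,\,c_l-c_k)\ge0$ for all $k,l$;

(b) $v_k$ vanishes outside $N_k$, and $\langle u_k,v_k\rangle\le4d_k^2$;

(c) the restrictions of $g_{k-1}$ and $g_k$ to $N_k$ have squared norms at most $\Lambda d_k^2$.

Extend $c_k$ and $g_k$ as constants for $k\le0$ and for $k\ge p$. Let $N_k$ be empty for $k\notin[1,p]$. Let $w_k$ equal $g_k$ on $N_k\cup N_{k+1}$ and zero elsewhere, and put $\tilde g_k=g_k-w_k$. Then

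$$\sum_k\|w_k\|^2\le2\Lambda D\le\frac{4D}\rho,\qquad \tilde g_{k-1}=\tilde g_k=0\ \text{ on }N_k.\tag{2.6}$$

We shall add the inequalities (a) with weights, and then estimate the sum one equation at a time. The weights are suggested by the Helson–Szegő theory of the angle between past and future [12]. For an integer $q\ge2$, put $r=1-1/q$, and define $m_t$ and $a_t$ by

$$(1-\zeta)^{\beta-1}=\sum_{t\ge0}m_t\zeta^t,\qquad a_0=2,\qquad a_t=r^tm_t\quad(t\ge1).$$

The sequence $a_t$ decreases to zero, and $a_1\le\rho$. Define $q\times q$ matrices by

$$K_{kl}=a_{|k-l|},\qquad H_{kk}=\rho K_{kk},\qquad H_{kl}=e^{i\theta\operatorname{sgn}(k-l)}K_{kl}\quad(k\ne l).$$

**Lemma 2.1.** (i) *$K$ is a nonnegative combination of the matrices $\mathbf 1_J\mathbf 1_J^T$, where $J$ runs over the intervals of indices. The coefficient of the whole interval is at least $\frac15\rho q^{-\beta}$.*

(ii) *For every $h\in\mathbb C^q$, $\ h^*Hh\ge\frac23\rho q^{-\beta}\left|\sum_kh_k\right|^2$.*

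*Proof.* (i) We have $m_t=\mathbb EX^t$, where $X$ has the Beta$(1-\beta,\beta)$ distribution. Given $X$, join neighbouring indices independently with probability $rX$. This partitions the indices into intervals, and $k,l$ fall in the same interval with probability $K_{kl}-\delta_{kl}$. This gives the decomposition. The whole interval has probability $r^{q-1}m_{q-1}$. Now $r^{q-1}\ge1/e$, and

$$m_t=\prod_{s=1}^t(1-\beta/s)\ge(1-\beta)\prod_{s=2}^t(1-1/s)^\beta=(1-\beta)t^{-\beta}.$$

The claim follows from (2.1) and $2/(\pi e)>1/5$.

(ii) In the unit disc, $|\arg(1-\zeta)^{\beta-1}|<\pi/2-\theta$. Hence $2\operatorname{Re}\big(e^{i\theta}(1-\zeta)^{\beta-1}\big)$ is a positive harmonic function. By Herglotz's theorem it is the Poisson integral of a positive measure $\mu$. Comparing coefficients, and evaluating at $\zeta=r$, we get

$$H_{kl}=r^{|k-l|}\int e^{-i(k-l)\psi}\,d\mu(\psi),\qquad \int\mathcal P\,d\mu=2\rho q^{1-\beta},$$

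where $\mathcal P(\psi)=(1-r^2)/|e^{i\psi}-r|^2\le2q$.

The positive definite matrix $E=(r^{|k-l|})$ has the familiar tridiagonal inverse

$$b^*E^{-1}b=|b_1|^2+\frac1{1-r^2}\sum_{k=2}^q|b_k-rb_{k-1}|^2.$$

For $b_k=e^{ik\psi}$, this equals $1+(q-1)/\mathcal P(\psi)\le3q/\mathcal P(\psi)$. Put $y_k=h_kb_k$. By Cauchy–Schwarz,

$$y^*Ey\ge\frac{|b^*y|^2}{b^*E^{-1}b}\ge\frac{\mathcal P(\psi)}{3q}\Big|\sum_kh_k\Big|^2.$$

Integration against $\mu$ gives (ii). ∎

**Lemma 2.2.** *Let the blocks be consecutive. Any vectors $c_k,g_k$ and numbers $d_k$ with properties* (a)–(c) *satisfy*

$$\|g_0+g_p\|^2+\|c_p-c_0\|^2\le\frac{1680\,p^\beta}{\rho\sin^2\theta}\,D.$$

*Proof.* Take $q=p+2$, and index $K$ and $H$ by $0,\dots,p+1$. For sequences of vectors put

$$K(u,v)=\sum_{k,l}K_{kl}\langle u_k,v_l\rangle,\qquad \mathcal Q(u,v)=2K(u,v)-\rho K(u,u)-\rho K(v,v).$$

Let $\bar u=g_p-g_0$ and $\bar v=c_p-c_0$. By (a) and Lemma 2.1(i),

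$$\mathcal Q(u,v)\ge\tfrac15\rho q^{-\beta}Q(\bar u,\bar v).\tag{2.7}$$

Put $z_k=w_k-w_{k-1}$ and $\tilde u_k=u_k-z_k=\tilde g_k-\tilde g_{k-1}$. Fix an equation $j$, and suppose it belongs to $N_k$ exactly for $s\le k\le t$. Then $v_{k,j}=0$ outside $[s,t]$, and $\tilde u_{k,j}=0$ inside. Define

$$h_k=\begin{cases}e^{-i\theta}\tilde u_{k,j},&k<s,\\ -v_{k,j},&s\le k\le t,\\ e^{i\theta}\tilde u_{k,j},&k>t.\end{cases}$$

A pair $k>l$ contributes $2K_{kl}\operatorname{Re}(e^{i\theta}\bar h_kh_l)$ to $h^*Hh$. The phase factor is $e^{i\theta}$ if both indices lie in the same range. It is $1$ if they lie in adjacent ranges, and $e^{-i\theta}$ if they lie in the two outer ranges. Since $\cos\theta=\rho$, it follows that $h^*Hh$ is exactly the contribution of coordinate $j$ to $-\mathcal Q(\tilde u,v)$.

The three partial sums of $h$ telescope, and by (2.6),

$$\sum_kh_k=-e^{-i\theta}g_{0,j}-\bar v_j+e^{i\theta}g_{p,j}=(\rho\bar u-\bar v)_j+i\sin\theta\,(g_0+g_p)_j.$$

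Apply Lemma 2.1(ii) and sum over $j$:

$$-\mathcal Q(\tilde u,v)\ge\tfrac23\rho q^{-\beta}\big(\|\rho\bar u-\bar v\|^2+\sin^2\theta\,\|g_0+g_p\|^2\big).\tag{2.8}$$

We have $Q(\bar u,\bar v)\ge0$ and $\|\rho\bar u-\bar v\|^2+\rho Q(\bar u,\bar v)=\sin^2\theta\,\|\bar v\|^2$. Therefore adding (2.7) and (2.8) gives

$$\tfrac15\rho q^{-\beta}\sin^2\theta\,\big(\|\bar v\|^2+\|g_0+g_p\|^2\big)\le2K(z,v)-2\rho K(z,u)+\rho K(z,z).\tag{2.9}$$

It remains to bound the right side. Use $\ell^2$ norms for sequences. By (a) and (b), $\|u\|^2+\|v\|^2\le8D/\rho$, so $\|u\|+\|v\|\le4\sqrt{D/\rho}$.

The sequence $(a_{|t|})_{t\in\mathbb Z}$ has total variation $4$. After its central term is replaced by zero, the total variation is $4a_1\le4\rho$. Summation by parts and Young's inequality give

$$\|Kz\|\le4\|w\|,\qquad\|(K-2I)z\|\le4\rho\|w\|.$$

Moreover $\|z\|\le2\|w\|$ and $\langle z_k,v_k\rangle=\langle u_k,v_k\rangle\le4d_k^2$. By (2.6), the right side of (2.9) is at most

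$$16D+8\rho\|w\|(\|u\|+\|v\|)+8\rho\|w\|^2\le112D.$$

Since $q\le3p$, the lemma follows. ∎

**Theorem 2.3.** *For consecutive blocks, every sequence of $\nu$-steps satisfies*

$$\|x_p\|^2\le\Big(1-\frac{\nu\sin^2\theta}{840\,\kappa p^\beta}\Big)\|x_0\|^2.$$

*Proof.* By the parallelogram law,

$$2\|x_0\|^2\le\|x_0+x_p\|^2+\|x_p-x_0\|^2\le\Lambda\big(\|g_0+g_p\|^2+\|c_p-c_0\|^2\big).$$

Now use Lemma 2.2, the inequality $\Lambda/\rho\le\kappa$, and (2.5). ∎

The next theorem shows that a sliding window attains this order. We prescribe the iterates first and then fit a matrix to them.

**Theorem 2.4.** *Let $\kappa>1$, $p\ge3$ and $0<\omega<2$. There are a matrix $R$ with fewer than $7p$ rows and $\operatorname{cond}(RR^T)\le\kappa$, blocks $N_1,\dots,N_p$ covering the equations, and a nonzero $x_0\in\operatorname{range}R^T$, such that*

$$\|P_p\cdots P_1x_0\|^2\ge\Big(1-\frac{3072}{\omega^2\sin^2\theta\;\kappa p^\beta}\Big)\|x_0\|^2.$$

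*The blocks are intervals of equations whose endpoints are nondecreasing in $k$. In particular, they are consecutive.*

*Proof.* Put $q=p-2$ and $M=8/\sin\theta$, and number the blocks $0,\dots,q+1$. Let

$$\alpha(\zeta)=(1-\zeta)^{-\beta/2}=\sum_t\alpha_t\zeta^t,\qquad \alpha_t=0\ \text{ for }t<0.$$

The coefficients are square summable because $\beta<1$.

1) *The increments.* We use three families of coordinates. The first two are indexed by $j\in\mathbb Z$ and will be made finite below. The third is indexed by $1\le j\le q$. For $1\le k\le q$, set

$$u^1_{k,j}=\alpha_{j-k},\quad v^1_{k,j}=\alpha_{k-j-1},\qquad u^2_{k,j}=\alpha_{k-j},\quad v^2_{k,j}=\alpha_{j-k-1}.$$

Set $u^3_{k,j}=v^3_{k,j}=M(1-\omega)^{k-j}$ for $j\le k$, and zero otherwise, with $0^0=1$. Let $U,V$ have columns $u_k,v_k$, and let $U_\ell,V_\ell$ be their parts in family $\ell$. Put

$$g_0=\Big(-U_1\mathbf 1,\ 0,\ -\frac M\omega\mathbf 1\Big),\qquad g_k=g_{k-1}+u_k.$$

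For $1\le k\le q$, let $N_k$ consist of the indices $j<k$ of family 1, $j>k$ of family 2, and $j\le k$ of family 3. Then

$$v_k=0\ \text{ outside }N_k,\qquad g_k=(1-\omega)g_{k-1}\ \text{ on }N_k.\tag{2.10}$$

Indeed, both residuals vanish on the part of $N_k$ in the first two families, and $g^3_{k,j}=-\frac M\omega(1-\omega)^{k-j+1}$ for $k\ge j-1$.

Let $N_0$ be the indices $j\le1$ of family 2, and let $N_{q+1}$ be the indices $j\ge q$ of family 1. Then $g_0=0$ on $N_0$ and $g_q=0$ on $N_{q+1}$. The blocks cover all indices.

There are four infinite classes of indices: $j\le0$ and $j\ge q$ in family 1, and $j\le1$ and $j>q$ in family 2. All indices of a class belong to the same blocks, and on each class one of $U,V$ vanishes. We may therefore replace each class by $q$ coordinates, using an isometry on the span of the columns. This preserves (2.10) and all inner products within each family, and leaves $7q-2$ coordinates.

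List family 2 in increasing order, then the class $j\le0$ of family 1. Continue with index $1$ of family 3, index $1$ of family 1, index $2$ of family 3, and so on, ending with the class $j\ge q$ of family 1. In this order the blocks are intervals with nondecreasing endpoints.

2) *The matrix.* For $y\in\mathbb R^q$, put $\hat y=\sum_ky_k\zeta^k$, where $\zeta=e^{i\xi}$ and $|\xi|\le\pi$. Before the compression, the sequences $U_1y,\ V_1y,\ U_2y,\ V_2y$ have Fourier series

$$\alpha\hat y,\qquad\overline{\zeta\alpha}\,\hat y,\qquad\bar\alpha\hat y,\qquad\zeta\alpha\hat y.\tag{2.11}$$

Thus the first two families contribute to $U^TV$ the Toeplitz matrix with the real even symbol $2\operatorname{Re}(\zeta\alpha^2)$. Hence $U^TV$ is symmetric.

For $0<\xi\le\pi$, the argument of $\zeta\alpha^2$ is $\theta+(1-\beta/2)\xi$. Consequently

$$4\operatorname{Re}(\zeta\alpha^2)-4\rho|\alpha|^2\ge-4|\xi|\,|1-\zeta|^{-\beta}\ge-4\pi.$$

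The vector $y'=U_3y$ satisfies $y'_j-(1-\omega)y'_{j+1}=My_j$, with $y'_{q+1}=0$. So $\|y'\|\ge M\|y\|/2$. Since $2(1-\rho)\ge\sin^2\theta$, we obtain

$$Q(Uy,Vy)\ge(16-4\pi)\|y\|^2.\tag{2.12}$$

Put $Y=U-\Lambda^{-1}V$ and $Z=Y^TV$. Then $Z$ is symmetric. By (2.2) and (2.12), $(\Lambda-\Lambda^{-1})Z-Y^TY$ is positive definite. Following Krein's minimal extension [13], define

$$A=\Lambda^{-1}I+YZ^{-1}Y^T.$$

Its spectrum lies in $[\Lambda^{-1},\Lambda]$, and $AV=U$.

Take $R=A^{1/2}$, with zero columns appended if desired, and put $x_k=R^TA^{-1}g_k$. By (2.10), $x_k=P_kx_{k-1}$ for $1\le k\le q$. Also $P_0x_0=x_0$ and $P_{q+1}x_q=x_q$.

3) *The decrease.* Only family 3 contributes to $\langle u_k,v_k\rangle$. Hence

$$\|x_{k-1}\|^2-\|x_k\|^2=\frac{2-\omega}\omega\langle u_k,v_k\rangle\le\frac{M^2}{\omega^2}.\tag{2.13}$$

By (2.11), the parts of $Yy$ in families 1 and 2 have equal norms. Since $g_0$ vanishes on family 2, its squared distance from the range of $Y$ is at least $\frac12\|U_1\mathbf 1\|^2$. On the orthogonal complement of that range, $A^{-1}=\Lambda I$. Therefore

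$$\|x_0\|^2=\langle g_0,A^{-1}g_0\rangle\ge\tfrac12\Lambda\|U_1\mathbf 1\|^2.$$

For $|\xi|\le1/q$ we have $|\hat{\mathbf 1}|^2\ge0.9q^2$ and $|\alpha|^2\ge|\xi|^{-\beta}$. By Parseval's identity and (2.1),

$$\|U_1\mathbf 1\|^2\ge\frac{0.9\,q^{1+\beta}}{\pi(1-\beta)}\ge\frac{\Lambda q^{1+\beta}}8.$$

So $\|x_0\|^2\ge\kappa q^{1+\beta}/16$. By (2.13), the relative decrease is at most $16M^2/(\omega^2\kappa q^\beta)$. Finally, $q\ge p/3$. ∎

**Remark.** The exponent is also optimal for the pseudocontractions (2.4), and for any other rule giving $\nu$-steps with $\nu$ independent of $p$. Take the example with $\omega=1$, and repeat each block $\ell=\lceil4\nu^{-1}\log p\rceil$ times. The blocks remain consecutive. Each group of $\ell$ steps differs from the exact projection by at most $(1-\nu)^{\ell/2}\|x_0\|\le p^{-2}\|x_0\|$. These errors add, so the $p\ell$ steps have relative decrease $O(p^{-\beta})$ for fixed $\kappa$.

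Now we allow arbitrary blocks, so that an equation may leave and re-enter any number of times. The phase identity in Lemma 2.2 is then unavailable, and we use the Hilbert transform instead. For $0<\eta<1$, put

$$[g,c]=\int_0^\infty\!\!\int_{\mathbb R}\langle g(s+\tau)-g(s),\,c(s+\tau)-c(s)\rangle\,ds\,\frac{d\tau}{\tau^{2+\eta}},\qquad[g]^2=[g,g].$$

The functions $g,c$ will be continuous and piecewise linear with finitely many pieces, and constant near $+\infty$ and near $-\infty$. These integrals are then finite. The letter $C$ denotes absolute constants.

**Lemma 2.5.** *There is an absolute constant $C_0>0$ with the following property. Let $\eta=1-\varepsilon$ with $0<\varepsilon\le\frac12$, and let $g,c$ be real functions as above with $gc'=0$ almost everywhere. Then*

$$|[g,c]|\le\Big(\frac\pi2\varepsilon+C_0\varepsilon^2\Big)[g][c].$$

*Proof.* We may assume that $c$ is not constant. Let $d=d(s)$ be the distance from $s$ to the support of $c'$. The function $g$ vanishes on that support.

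1) We first need a fractional Hardy inequality (cf. [14]):

$$\int g^2d^{-1-\eta}\,ds\le16\varepsilon[g]^2.\tag{2.14}$$

Split $\{d>0\}$ into intervals on which $d$ is the distance to one endpoint. After translation and reflection, such an interval is $(0,\ell)$, with $\ell\le\infty$ and $g(0)=0$. Put $J=\int_0^\ell g^2s^{-1-\eta}ds<\infty$. For $0<y<1$, the triangle inequality gives

$$\int_0^\ell(g(s)-g(ys))^2s^{-1-\eta}ds\ge(1-y^{\eta/2})^2J\ge\tfrac1{16}(1-y)^2J.$$

Multiply by $(1-y)^{-2-\eta}$ and integrate in $y$. The left side becomes the part of $[g]^2$ coming from pairs of points in $(0,\ell)$. The right side becomes $J/(16\varepsilon)$. Summing over the intervals proves (2.14).

2) Put $\Delta_\tau(s)=2c(s)-c(s+\tau)-c(s-\tau)$. This vanishes for $\tau\le d(s)$. In $L^2(\mathbb R)$, the parallelogram law gives

$$\|\Delta_\tau\|^2=4\|c(\cdot+\tau)-c\|^2-\|c(\cdot+2\tau)-c\|^2.$$

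Hence

$$\iint\Delta_\tau(s)^2\tau^{-2-\eta}\,d\tau\,ds=(4-2^{1+\eta})[c]^2\le3\varepsilon[c]^2.\tag{2.15}$$

A change of variable also gives

$$[g,c]=\int g(s)\int_d^\infty\Delta_\tau(s)\,\tau^{-2-\eta}\,d\tau\,ds.\tag{2.16}$$

This integral converges absolutely by (2.14) and (2.15).

3) Let $h$ be Lipschitz and constant near $\pm\infty$. Let $v\in L^2$ have compact support at positive distance from the support of $h$. Put

$$B(h,v)=\iint h(s)v(t)\frac{\operatorname{sgn}(s-t)}{(s-t)^2}\,ds\,dt.$$

For $t$ in the support of $v$, integration by parts gives

$$\int\frac{|h(s)|}{(s-t)^2}\,ds=\int\frac{|h|'(s)}{s-t}\,ds.$$

Since the Hilbert transform is an isometry of $L^2$,

$$|B(h,v)|\le\pi\|h'\|\|v\|.\tag{2.17}$$

4) For $r>0$, let $\chi_r=r^{-1}\mathbf 1_{[-r/2,r/2]}$. Put

$$v_r=c'*\chi_r,\qquad h_r=(g\mathbf 1_{\{d>2r\}})*\chi_r.$$

Their supports are at distance at least $r$, and $\int_0^\infty r^{-\eta}\|v_r\|^2dr=[c]^2$. If one of two points at distance $r$ has $d\le2r$, then both have $d\le3r$. Therefore

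$$r^2\|h_r'\|^2\le\|g(\cdot+r)-g\|^2+2\int_{\{d\le3r\}}g^2.$$

By (2.14), $\int_0^\infty r^{-\eta}\|h_r'\|^2dr\le(1+C\varepsilon)[g]^2$. So (2.17) yields

$$\Big|\int_0^\infty r^{-\eta}B(h_r,v_r)\,dr\Big|\le\pi(1+C\varepsilon)[g][c].\tag{2.18}$$

For $\tau>2r$, convolving $2\tau^{-3}$ with $\chi_r*\chi_r$ gives

$$\frac1{r^2}\Big(\frac1{\tau-r}-\frac2\tau+\frac1{\tau+r}\Big)=\frac2{\tau(\tau^2-r^2)}.$$

Also $\partial_\tau\Delta_\tau(s)=c'(s-\tau)-c'(s+\tau)$. Move both convolutions onto the kernel of $B$ and integrate by parts in $\tau$. The integral in (2.18) becomes

$$\int g(s)\int_d^\infty\Delta_\tau(s)\,W\,d\tau\,ds,\qquad W=\int_0^{d/2}\frac{2r^{-\eta}\,dr}{\tau(\tau^2-r^2)}.$$

For $\tau\ge d$,

$$\frac{\tau^3}2\Big(\frac2\varepsilon\tau^{-2-\eta}-W\Big)=\frac{\tau^\varepsilon-(d/2)^\varepsilon}\varepsilon-\int_0^{d/2}\frac{r^{2-\eta}}{\tau^2-r^2}\,dr.$$

Both terms on the right lie between $0$ and $\tau^\varepsilon\log(2\tau/d)$. Thus

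$$\Big|\frac2\varepsilon\tau^{-2-\eta}-W\Big|\le2\tau^{-2-\eta}\log\frac{2\tau}d.$$

We have $\int_d^\infty\tau^{-2-\eta}\log^2(2\tau/d)\,d\tau\le Cd^{-1-\eta}$. By Cauchy–Schwarz and (2.14)–(2.16), the integral in (2.18) differs from $\frac2\varepsilon[g,c]$ by at most $C\varepsilon[g][c]$. This proves the lemma. ∎

**Theorem 2.6.** *There are absolute constants $\kappa_0$ and $C_1$ such that the following holds for $\kappa\ge\kappa_0$. For any blocks $N_1,\dots,N_p$ covering the equations, every sequence of $\nu$-steps satisfies*

$$\|x_p\|^2\le\big(1-\gamma(\kappa)\,\nu\,p^{-\beta-C_1/\kappa}\big)\|x_0\|^2,$$

*where $\gamma(\kappa)>0$ depends only on $\kappa$.*

*Proof.* Take $\varepsilon=\frac2\pi\rho-C_0\rho^2$ and $\eta=1-\varepsilon$. For large $\kappa$,

$$0<\varepsilon\le\tfrac12,\qquad\rho_1:=\tfrac\pi2\varepsilon+C_0\varepsilon^2<\rho,\qquad\eta-\beta=\tfrac2\pi(\arcsin\rho-\rho)+C_0\rho^2\le C_1/\kappa.$$

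Interpolate $c_k,g_k,w_k,\tilde g_k$ linearly between the integers. By (b) and (2.6), each coordinate satisfies $\tilde g_jc_j'=0$. Lemma 2.5 and Cauchy–Schwarz give $[\tilde g,c]\le\rho_1[\tilde g][c]$. On the other hand, $g=Ac$ and (2.2) give $[g,c]\ge\rho[g][c]$.

It follows that $\rho[g]\le\rho_1[\tilde g]+[w]$. This also holds if $[c]=0$, since then $[g]=0$. Therefore

$$(\rho-\rho_1)[\tilde g]\le2[w].$$

We have $\int\|w(s+\tau)-w(s)\|^2ds\le4\min(1,\tau^2)\sum_k\|w_k\|^2$. By (2.6), $[\tilde g]^2\le C(\kappa)D$.

For a scalar function $h$, Plancherel's identity shows that $[h]^2$ is a positive multiple of $\int|\xi|^{\eta-1}|\widehat{h'}(\xi)|^2d\xi$. Cauchy–Schwarz then gives the Sobolev inequality

$$|h(t)-h(s)|^2\le C(\eta)|t-s|^\eta[h]^2.$$

Each $\tilde g_j$ equals $g_{0,j}$ at $-1$ and vanishes somewhere in $[0,p]$. Summing over $j$,

$$\|x_0\|^2\le\Lambda\|g_0\|^2\le C(\kappa)\,p^\eta D.$$

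Now use (2.5). ∎

**Remark.** By Theorems 2.4 and 2.6, for $\kappa\ge\kappa_0$ the best exponent valid for arbitrary blocks lies in $[\beta,\beta+C_1/\kappa]$. By (1.3), it is

$$1-\frac4{\pi\sqrt\kappa}+O\Big(\frac1\kappa\Big).$$

We have not proved that it equals $\beta$ when the blocks are not consecutive. The delayed iteration (2.10) of [1] is not treated here.

## §3. Algorithms

We return to (1.1). Let $f_k$ be the part of $f$ indexed by $N_k$, and put $s_k(x)=f_k-R_k^Tx$. Define either

$$F_k(x)=x+\omega R_k(R_k^TR_k)^{-1}s_k(x),\qquad\nu=\omega(2-\omega),\tag{3.1a}$$

or

$$F_k(x)=x+\omega\frac{\|s_k(x)\|^2}{\|R_ks_k(x)\|^2}R_ks_k(x),\qquad\nu=\omega(2-\omega)/\kappa,\tag{3.1b}$$

with $F_k(x)=x$ if $s_k(x)=0$.

**Block Sweep Algorithm.** Each sweep applies $F_1,\dots,F_p$, in this order or in the reverse order. The symmetric version alternates the two.

**Block Regulated Algorithm.** Iterate $x_i=F_{k_i}(x_{i-1})$, where any $T$ successive blocks cover the equations.

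Let $x_*$ be the minimum norm solution plus the component of $x_0$ in the nullspace of $R$.

**Theorem 3.1.** *Let $R$ have full row rank and $\operatorname{cond}(RR^T)\le\kappa$, and let $0<\delta<1$.*

(i) *For consecutive blocks, the Block Sweep Algorithm reduces $\|x-x_*\|$ by the factor $\delta$ within*

$$\Big\lceil\frac{1680}{\nu\sin^2\theta}\,\kappa p^\beta\log\frac1\delta\Big\rceil\ \text{ sweeps.}$$

(ii) *Suppose $G:=\omega^2\sin^2\theta\,\kappa p^\beta\ge6144$. For some such $R$, sliding blocks and $x_0$, the symmetric version with* (3.1a) *needs at least $\frac G{6144}\log\frac1\delta$ double sweeps.*

(iii) *For $\kappa\ge\kappa_0$, the Block Regulated Algorithm achieves the same reduction within*

$$\Big\lceil\frac2{\gamma(\kappa)\nu}\,T^{\beta+C_1/\kappa}\log\frac1\delta\Big\rceil\ \text{ windows of }T\text{ steps.}$$

*Proof.* The errors $x_i-x_*$ lie in the range of $R^T$ and perform $\nu$-steps. Reversing the order preserves consecutiveness. So (i) and (iii) follow from Theorems 2.3 and 2.6.

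For (ii), take the example of Theorem 2.4 and put $S=P_p\cdots P_1$. A double sweep multiplies the error by $S^TS$. On the range of $R^T$, this matrix has an eigenvalue at least $1-3072/G\ge e^{-6144/G}$. Take a corresponding eigenvector as the initial error. ∎

Lemma 2.2 does not use linearity, so the same rate holds beyond linear systems.

**Theorem 3.2.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $\kappa=L/\mu>1$. For consecutive blocks covering the coordinates, let*

$$c_k=c_{k-1}-L^{-1}\big(\nabla\varphi(c_{k-1})\big)_{N_k},$$

*where the restriction is extended by zero. Then*

$$\varphi(c_p)-\min\varphi\le\Big(1-\frac{\sin^2\theta}{1680\,\kappa p^\beta}\Big)\big(\varphi(c_0)-\min\varphi\big).$$

*Proof.* Scale and translate so that $L=\Lambda$, $\mu=\Lambda^{-1}$, and the minimum is $\varphi(0)=0$. Put $g_k=\nabla\varphi(c_k)$ and $d_k^2=\|(g_{k-1})_{N_k}\|^2/\Lambda$. The descent lemma gives $D\le2(\varphi(c_0)-\varphi(c_p))$.

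For a difference $v$ of two points and the difference $u$ of their gradients, one has $(\mu+L)\langle u,v\rangle\ge\|u\|^2+\mu L\|v\|^2$ [15, Theorem 2.1.12]. This is (a). Property (b) follows from $\langle u_k,v_k\rangle\le\Lambda\|v_k\|^2=d_k^2$. Cocoercivity gives

$$\|u_k\|^2\le\Lambda\langle u_k,v_k\rangle=-\langle u_k,(g_{k-1})_{N_k}\rangle.$$

Hence $\|(g_k)_{N_k}\|\le\|(g_{k-1})_{N_k}\|$, which proves (c).

Strong convexity gives $\varphi(c_k)\le\langle g_k,c_k\rangle-\|c_k\|^2/(2\Lambda)$. Add the cases $k=0$ and $k=p$, and use $\varphi(c_p)\ge0$:

$$\begin{aligned}\varphi(c_0)&\le\tfrac12\langle g_0+g_p,c_0+c_p\rangle-\frac{\|c_0+c_p\|^2}{4\Lambda}+\tfrac12\langle g_p-g_0,c_p-c_0\rangle\\&\le\tfrac\Lambda2\big(\|g_0+g_p\|^2+\|c_p-c_0\|^2\big).\end{aligned}$$

Lemma 2.2 and the bound on $D$ complete the proof. ∎
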